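# Discrete-Time Distributed Unknown Input Observers under Limited Communication: Network Rank and Zero Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a sensor network can reconstruct the state of a discrete-time linear plant whose inputs are only partly known at each node. The nodes communicate through an arbitrary fixed schedule of finitely many real-valued transmissions per sample. We assume that the input matrix has full column rank, allow any continuous causal messages, and require the error to vanish for every input and every vanishing disturbance. A node can then estimate the current state if and only if a rank inequality holds on every space-time cut around it and every saturated cut around it has stable invariant zeros. A similar characterization holds when some finite lag is allowed. One finite-dimensional linear periodic scheme serves all nodes that meet the conditions, with exponential convergence and no bound on the inputs. Time variation is in general necessary: on a family of broadcast stars, the existence of a stable linear time-invariant observer without lag is equivalent to simultaneous stabilization.

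## I. Introduction

In a power grid or a vehicle platoon, each monitoring device sees a few outputs and a few inputs. The remaining inputs put new information into the state at every sample, and much of it can reach the device only through a network of limited capacity. The basic question is whether a given network carries enough of this information, early enough, for the estimation error to vanish.

We study this question for the linear time-invariant (LTI) plant

$$x(t+1)=Ax(t)+Bu(t)+p(t),\qquad y_i(t)=C_ix(t),\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $i\in\mathbf N=\{1,\dots,N\}$. The disturbance $p$ tends to zero and serves only to exclude fragile estimators. At node $i$ the input splits as

$$Bu=B_iu_i+\bar B_i\bar u_i,\tag{2}$$

where the components $u_i$ are known and the components $\bar u_i$ are not. *A distributed unknown input observer (DUIO) is a rule for exchanging messages and forming estimates under which the nodes recover $x$, whatever the input.*

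For a single node, the answer is classical [2]. An observer exists exactly when

$$\operatorname{rank}(C_i\bar B_i)=\operatorname{rank}\bar B_i\tag{3}$$

and the invariant zeros of $(C_i,A,\bar B_i)$ are stable. If a lag is allowed, left invertibility replaces (3) [3]. This article gives the network form of both statements.

### A. Brief Survey of Related Works

Without unknown inputs, distributed observers exist under joint detectability conditions [4], [5]. The DUIOs of [6]–[8] require (3) at every node. Continuous-time designs that avoid this requirement appear in [1], [9].

Our starting point is the work of Zhao, Yang, Parisini and Chen [1]. They construct the infimal conditioned invariant subspace $\mathscr W^*_{g,i}\supseteq\operatorname{Im}\bar B_i$ whose quotient dynamics can be stabilized. In discrete time, they replace (3) by

$$\bigcap_{i\in\mathbf N}\left(\mathscr W^*_{g,i}\cap\operatorname{Ker}C_i\right)=0.\tag{4}$$

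Their observer broadcasts $n$-vectors in $d$ rounds per sample, and its residual error bound decreases with $d$. The necessity of (4) is shown for that architecture. The subsequent design [10] also assumes (4), and guarantees exactness only as the number of rounds tends to infinity. In [11], the continuous-time counterpart of (4) is relaxed for inputs generated by prescribed feedback laws. These works do not decide whether an exact observer exists for a given communication budget.

We use ideas from three other areas.

- Generic linear network codes attain the cut-set bound for multicast [12]–[14]. That theory works over finite fields, where decoder stability is not at issue. Park and Sahai [15] relate min-cut ranks to stabilizability by LTI controllers.
- Periodic feedback removes some decentralized fixed modes [16], [17] and can stabilize several plants at once [18]. Theorem 1 below is a finite-horizon version of these known results, proved in the form that we need.
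- The use of Borsuk's antipodal theorem to bound continuous encodings is standard in approximation theory [19].

### B. Main Contributions and Paper Organization

Throughout, $B$ has full column rank and the schedule is fixed. The schedule may combine directed links, broadcasts, arbitrary message sizes and any number of rounds.

1. We give necessary and sufficient conditions for a node to estimate the state with zero lag, and with some finite lag (Theorem 3). The necessity covers nonlinear, time-varying and infinite-memory schemes, provided that messages are continuous and vanishing disturbances are tolerated. The conditions identify the *network zeros*, which are the invariant zeros of node sets whose incoming capacity is used up by unknown inputs.
2. We construct one linear periodic DUIO that works simultaneously at every node satisfying the conditions (Theorem 2). It has no residual error, and its decay rate is optimal in the sense of Corollary 1. Neither (3) nor (4) is needed.
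3. We show that LTI observers do not suffice. With one scalar broadcast, their existence problem already contains simultaneous stabilization (Theorem 4).

For the discrete-time numerical example of [1], the results give exact estimation in finite time with one scalar per node and sample. The design in [1] uses 72.

Section II formulates the problem. Section III introduces the conditions and the geometric tools. Section IV contains the design and the converse. Section V gives examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Notations

Script letters denote subspaces, which are complexified when needed. We write $\operatorname{col}$ for vertical stacking, $\|\cdot\|$ for the Euclidean norm, and $\sigma_{\min}$ for the least singular value. The symbol $q$ denotes both the unit delay, $(qx)(t)=x(t-1)$, and the corresponding transform variable.

### B. Problem Setup

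**Assumption 1.** The matrix $B$ has full column rank.

A *schedule* consists of $d$ rounds and $K$ scalar transmissions, repeated at every time $t\ge1$. Transmission $k$ has a round $\tau_k\in\{1,\dots,d\}$, a sender $a_k$, and a set of receivers $R_k\subseteq\mathbf N\setminus\{a_k\}$. It delivers the same number $\mu_k(t)\in\mathbb R$ to all its receivers. A vector message counts as several transmissions.

At time $t$, the *information* of node $j$ consists of $y_j(0),\dots,y_j(t)$, of $u_j(0),\dots,u_j(t-1)$, and of the messages it has received so far. This is the timing used in [1].

**Definition 1.** A *continuous scheme* specifies each $\mu_k(t)$ as a jointly continuous function of the information of $a_k$ at the start of round $\tau_k$. It specifies each estimate $\hat x_i(t)$ as an arbitrary function of the information of $i$ after round $d$. All these functions may depend on $t$.

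**Definition 2.** Node $i$ *converges with lag* $\ell\ge0$ if

$$e_i(t):=x(t-\ell)-\hat x_i(t)\longrightarrow0$$

for every $x(0)$, every input sequence $u$, and every disturbance with $p(t)\to0$.

**Remark 1.** Some regularity of the messages is needed, since otherwise one real number can encode any vector. The disturbance rules out sending an unstable autonomous mode once and propagating it in open loop forever. If Assumption 1 fails, it can be restored by appending $u(t-1)$ to the state. Our results then characterize joint state and input estimation.

## III. Geometric Approach Based on Network Cuts

### A. Basic Elements

#### 1) Subspaces hidden from a set of nodes

For nonempty $S\subseteq\mathbf N$, let $C_S=\operatorname{col}_{j\in S}(C_j)$. Let $\bar B_S$ consist of the columns of $B$ whose inputs are known to no node of $S$. By Assumption 1, $\operatorname{Im}\bar B_S=\bigcap_{j\in S}\operatorname{Im}\bar B_j$. Define

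$$
\begin{aligned}
\mathscr N_S(\lambda)&=\{x\in\mathbb C^n: C_Sx=0,\ (\lambda I-A)x\in\operatorname{Im}\bar B_S\},\\
\nu_S(\lambda)&=\dim\mathscr N_S(\lambda),\qquad r(S)=\min_{\lambda\in\mathbb C}\nu_S(\lambda),\\
\delta(S)&=\dim(\operatorname{Im}\bar B_S\cap\operatorname{Ker}C_S)=\operatorname{rank}\bar B_S-\operatorname{rank}(C_S\bar B_S).
\end{aligned}
$$

Thus $\delta(S)$ measures the failure of (3) for the pooled data of $S$, and $r(S)$ measures the failure of left invertibility. The finitely many $\lambda$ with $\nu_S(\lambda)>r(S)$ are the invariant zeros of $(C_S,A,\bar B_S)$. We call them the *zeros of $S$*.

Choose $P_j$ with $\operatorname{Ker}P_j=\operatorname{Im}\bar B_j$, and put $M_j(q)=\operatorname{col}(P_j(I-qA),C_j)$. At time $t$, node $j$ can compute

$$w_j(t):=\operatorname{col}\big(P_jB_ju_j(t-1),\,y_j(t)\big)=M_j(q)x(t)-\operatorname{col}\big(P_jp(t-1),0\big).\tag{5}$$

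The stacked matrix $M_S$ satisfies

$$\operatorname{Ker}M_S(1/\lambda)=\mathscr N_S(\lambda)\quad(\lambda\ne0),\qquad \dim\operatorname{Ker}M_S(0)=\delta(S).\tag{6}$$

Hence $M_S$ has rank $n-r(S)$ over $\mathbb R(q)$, and $r(S)\le\delta(S)$.

Let $\mathscr V_S^*$ be the supremal $(A,\bar B_S)$-invariant subspace of $\operatorname{Ker}C_S$. Choose $A_F=A+\bar B_SF$ that leaves it invariant [20].

**Lemma 1.** If $\lambda$ is a zero of $S$, there is a nonzero complex linear functional $\psi$ on $\mathscr V_S^*$ that vanishes on $\mathscr V_S^*\cap\operatorname{Im}\bar B_S$ and satisfies $\psi A_F=\lambda\psi$. It can be taken real if $\lambda$ is real.

*Proof.* The real and imaginary parts of a vector in $\mathscr N_S(\lambda)$ span an $(A,\bar B_S)$-invariant subspace of $\operatorname{Ker}C_S$. Therefore $\mathscr N_S(\lambda)$ is the kernel of the map

$$\mathscr V_S^*\to\mathscr V_S^*/(\mathscr V_S^*\cap\operatorname{Im}\bar B_S)$$

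given by $\lambda I-A_F$. This map is onto for all but finitely many $\lambda$, so at a zero it is not onto. Take $\psi$ to annihilate its image. ∎

#### 2) Routing independent vectors

We need the following standard form of Menger's theorem.

**Lemma 2.** Consider a digraph with a sink and with integer or infinite arc capacities. Let finitely many vectors of $\mathbb F^n$, where $\mathbb F$ is a field, be placed at its vertices. Suppose that for every vertex set $U$ containing the sink, the rank of the vectors in $U$ plus the capacity entering $U$ is at least $n$. Then $n$ independent vectors can be routed to the sink along paths that together respect the capacities.

*Proof.* Let $E$ be the family of vectors. For $X\subseteq E$, write $X_U$ for the part placed in $U$. The routable subfamilies form a matroid with rank function $\varrho(X)=\min_U(|X_U|+\operatorname{cap}U)$. By Edmonds' matroid intersection theorem [21], the largest routable independent subfamily has size $\min_X(\varrho(X)+\operatorname{rank}(E\setminus X))$. This is at least $n$, because $|X_U|+\operatorname{rank}(E\setminus X)\ge\operatorname{rank}E_U$. ∎

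#### 3) The Borsuk–Ulam theorem

A continuous map from the unit sphere of a $k$-dimensional real normed space to $\mathbb R^{k'}$, with $k'<k$, takes equal values at some pair of opposite points [22].

### B. Network Rank and Zero Conditions

The capacity entering $S$ is

$$c(S)=\#\{k:\ a_k\notin S,\ R_k\cap S\ne\varnothing\}.$$

A broadcast is counted once, however many nodes of $S$ receive it. We call $S$ *saturated* if $c(S)=r(S)$.

A *space-time cut* for node $i$ is a chain $S_0\supseteq S_1\supseteq\dots\supseteq S_d\ni i$. Transmission $k$ *crosses* it if $a_k\notin S_{\tau_k-1}$ and $R_k\cap S_{\tau_k}\ne\varnothing$.

**Definition 3.** The set $\mathcal Z_i$ of *network zeros* of node $i$ is the union of the zeros of all saturated sets containing $i$. We write $\gamma_i$ for their largest modulus, with $\gamma_i=0$ if there are none.

We consider three conditions.

- **(R$_i$), rank.** Every space-time cut for $i$ is crossed by at least $\delta(S_0)$ transmissions.
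- **(C$_i$), capacity.** Every $S\ni i$ satisfies $c(S)\ge r(S)$.
- **(Z$_i$), zeros.** $\gamma_i<1$.

Constant chains show that (R$_i$) implies (C$_i$). For a single node, (R$_i$) is (3), and (C$_i$) is left invertibility.

### C. Subspace Decomposition of Multichannel Systems

The design will use auxiliary systems of the form

$$\xi(t+1)=\mathcal A\xi(t)+\sum_j\mathcal B_j\varphi_j(t),\qquad o_j(t)=\mathcal C_j\xi(t).\tag{7}$$

A *block law* of length $T$ is a decentralized feedback

$$\varphi_j(t)=\sum_{s=0}^tG_j(t,s)o_j(s),\qquad0\le t<T.$$

Its *transition matrix* maps $\xi(0)$ to $\xi(T)$. Concatenating laws multiplies their transition matrices.

For a set $S$ of channels, let $b_S$ be the total input dimension of the channels outside $S$. Let $\pi_S(\lambda)$ be the dimension of the space of complex solutions $(\xi,(\varphi_j)_{j\notin S})$ of

$$\lambda\xi=\mathcal A\xi+\sum_{j\notin S}\mathcal B_j\varphi_j,\qquad \mathcal C_j\xi=0\quad(j\in S).\tag{8}$$

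Call $\lambda$ a *quotient fixed mode* if, for some $S$, we have $\pi_S(\lambda)>b_S$ while $\pi_S=b_S$ at all but finitely many points.

**Theorem 1** (cf. [16]–[18])**.** Consider finitely many systems (7) with the same channels and the same channel dimensions. There is one block law, of some length $T$, with the following property. In each system, every nonzero eigenvalue of the transition matrix equals $\lambda^T$ for a quotient fixed mode $\lambda$ of that system.

*Proof.* Fix one system. Call a subspace $\mathscr F$ *closed* if it is $\mathcal A$-invariant and, for every $j$, either $\mathcal C_j\mathscr F=0$ or $\operatorname{Im}\mathcal B_j\subseteq\mathscr F$. By induction on time, a trajectory starting in $\mathscr F$ stays there under every block law.

Take a maximal chain of closed subspaces, and let $\mathscr F\subset\mathscr F'$ be consecutive members. Call channel $j$ *active* if $\mathcal C_j\mathscr F'\ne0$ and $\operatorname{Im}\mathcal B_j\not\subseteq\mathscr F$. An inactive channel has no effect on $\mathscr F'/\mathscr F$. An active channel satisfies $\operatorname{Im}\mathcal B_j\subseteq\mathscr F'$ and $\mathcal C_j\mathscr F=0$, so it induces nonzero input and output maps on this quotient.

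The map that a block law induces on $\mathscr F'/\mathscr F$ is therefore the transition matrix of the quotient system formed by the active channels. The preimage of a closed subspace of this system is closed. By maximality of the chain, the quotient system has no closed subspaces other than zero and the whole space.

*Case 1: no channel is active.* Every law of length $T$ induces $\bar{\mathcal A}^T$, where $\bar{\mathcal A}$ is the map induced by $\mathcal A$. Let $S=\{j:\mathcal C_j\mathscr F'=0\}$, so that $\operatorname{Im}\mathcal B_j\subseteq\mathscr F$ for $j\notin S$.

If $\lambda$ is not an eigenvalue of $\mathcal A$, each choice of inputs in (8) determines $\xi\in\mathscr F$, and the output constraints hold automatically. Thus $\pi_S(\lambda)=b_S$. If $\lambda$ is an eigenvalue of $\bar{\mathcal A}$, the map

$$(\xi,\varphi)\mapsto(\lambda I-\mathcal A)\xi-\sum_{j\notin S}\mathcal B_j\varphi_j$$

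sends $\mathscr F'\times\mathbb C^{b_S}$ into a proper subspace of $\mathscr F'$. Thus $\pi_S(\lambda)>b_S$, and $\lambda$ is a quotient fixed mode.

*Case 2: some channel is active.* Work in the quotient system, and fix an initial state $\xi\ne0$. Call a channel *informed* once it has seen a nonzero output. Call a finite input sequence *admissible* if only informed channels apply nonzero inputs. Every admissible sequence is produced from $\xi$ by some block law, since a stored nonzero output can be mapped linearly to any input.

Choose an admissible sequence whose final set $I$ of informed channels is maximal. If $I$ were empty, the free motion from $\xi$ would span a nonzero closed subspace annihilated by all output maps, which is impossible.

By maximality, the outputs outside $I$ remain zero under every continuation that uses only the channels in $I$. Subtracting two continuations shows that these outputs annihilate the reachable subspace of the channels in $I$. That subspace is closed and nonzero, so it is the whole space. Hence some continuation reaches zero, and some block law steers $\xi$ to zero.

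If a transition matrix of the quotient system is nonzero, append a law that steers a nonzero vector of its image to zero. This lowers the rank. Repeating gives a law that induces zero on the quotient.

Finally, concatenate these laws over all Case 2 quotients of all the systems. If there are none, take any law. In each system the resulting transition matrix is block triangular, and each diagonal block is either zero or as in Case 1. ∎

## IV. Distributed Unknown Input Observer Design

### A. DUIO Design for an Arbitrary Schedule

The design has two steps. A time-invariant code first makes each node's observations an invertible function of the state trajectory. Delayed periodic corrections then make all the inverses stable.

We add a fictitious node $0$ with $C_0=I$, which sends and receives nothing. Sets containing it have $\delta=0$ and $\nu\equiv0$. It therefore satisfies (R$_0$), has no network zeros, and changes no condition at the other nodes. Its purpose is to ensure stability of the encoders.

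Let

$$o_j(t)=\operatorname{col}\big(w_j(t),\,(\mu_k(t))_{k:\,j\in R_k}\big),\qquad L=n+K.$$

The messages are

$$\mu_k(t)=g_ko_{a_k}(t)+g_k'o_{a_k}(t-1)+\omega_k(t-L-1).\tag{9}$$

The row $g_k$ has zero weight on messages of round $\tau_k$ or later, so (9) respects the schedule. The corrections $\omega_k$ are specified below.

Setting $\omega=0$ and $w_j=M_j(q)x$ gives $o_j=O_j(q)x$. The rational matrix $O_j$ has no pole at $0$, because the dependence among current messages is acyclic.

**Lemma 3.** The rows $g_k,g_k'$ can be chosen so that $O_i(q)$ has rank $n$ over $\mathbb R(q)$ for every $i$ satisfying (C$_i$), and $O_i(0)$ has rank $n$ for every $i$ satisfying (R$_i$).

*Proof.* Suppose that (R$_i$) holds. Form a digraph with vertices $(j,\tau)$, $0\le\tau\le d$, and one vertex for each transmission. Its arcs are:

- $(j,\tau-1)\to(j,\tau)$, of infinite capacity;
- $(a_k,\tau_k-1)\to k$, of capacity one;
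- $k\to(j,\tau_k)$ for $j\in R_k$, of infinite capacity.

Place the rows of $M_j(0)$ at $(j,0)$, and take $(i,d)$ as the sink. Let $U$ contain the sink and have finite entering capacity. Then the sets $S_\tau=\{j:(j,\tau)\in U\}$ form a space-time cut, and each crossing transmission contributes a unit arc entering $U$. The rows in $U$ have rank $n-\delta(S_0)$, so Lemma 2 applies. Forwarding components along its paths, with $g'=0$, gives $\operatorname{rank}O_i(0)=n$.

Suppose that (C$_i$) holds. Use instead unit arcs $a_k\to k$ and infinite arcs $k\to j$ for $j\in R_k$. Place the rows of $M_j(q)$ at $j$, and take $i$ as the sink. A vertex set with node set $S$ has rank $n-r(S)$ over $\mathbb R(q)$ and entering capacity at least $c(S)$. Lemma 2 applies again. Forwarding with $g=0$ delivers $n$ independent rows, each multiplied by a power of $q$.

Each required rank condition thus holds for some coefficients, and hence outside the zero set of a nonzero polynomial in the coefficients. As in [13], a generic choice satisfies all of them. ∎

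Fix such a code. For each $i$ satisfying (C$_i$), let $Q_i$ select $n$ rows of $O_i$ with $\det(Q_iO_i)\not\equiv0$. If (R$_i$) holds, choose them with $\det(Q_iO_i(0))\ne0$.

Define the *auxiliary system* $\Sigma_i$ in the variables $\zeta=(x,w,\mu)$ by (9) and

$$w_j=M_j(q)x\quad\text{for all }j,\qquad Q_io_i(t)=v_i(t-\ell_i-1).\tag{10}$$

Here $\ell_i$ is the order of vanishing of $\det(Q_iO_i(q))$ at $q=0$. Channel $j$ has output $o_j$ and input $\varphi_j=(v_j,(\omega_k)_{a_k=j})$, with $v_j\in\mathbb R^n$. The inputs $v_j$ with $j\ne i$ have no effect in $\Sigma_i$. They are included so that all auxiliary systems have the same channels.

**Lemma 4.** We have $\ell_i\le L$, and $\ell_i=0$ under (R$_i$). The system $\Sigma_i$ has a realization (7) with $\zeta=Z\xi$. Its nonzero quotient fixed modes are exactly the nonzero elements of $\mathcal Z_i$.

*Proof.* Write (9) and (10) as a square system $(\Pi_0-q\Pi_1)\zeta=\beta$, where $\beta(t)$ is linear in $\omega(t-L-1)$ and $v_i(t-\ell_i-1)$. Eliminating $w$ and $\mu$ gives

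$$\det(\Pi_0-q\Pi_1)=\pm\chi(q)\det(Q_iO_i(q)),\qquad\chi(0)=1.$$

The delayed terms of (10) involve only $x$, and (9) has $K$ rows. Thus the determinant has degree at most $\operatorname{rank}\Pi_1\le n+K$. This proves $\ell_i\le L$. The choice of $Q_i$ gives $\ell_i=0$ under (R$_i$).

In Weierstrass coordinates the pencil is $\operatorname{diag}(I-qA',\,\Gamma-qI)$, where $\Gamma$ is nilpotent of size $\ell_i$. The equations become

$$\zeta'(t+1)=A'\zeta'(t)+\beta'(t+1),\qquad \zeta''(t)=-\sum_{s=1}^{\ell_i}\Gamma^{s-1}\beta''(t+s).\tag{11}$$

Let $\xi(t)$ consist of $\zeta'(t)$, the previous $L$ values of $\omega$, and the previous $\ell_i$ values of $v_i$. Then (11) has the form (7), and $\zeta(t)$ is a linear function of $\xi(t)$.

Let $\lambda\ne0$. Solutions of (8) correspond bijectively to solutions of (9) and (10) that are proportional to $\lambda^t$ and have $o_j=0$ and $\varphi_j=0$ for $j\in S$. We count the latter.

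- By (6), $x$ ranges over a space of dimension $\nu_S(\lambda)$, with the convention $\nu_\varnothing=n$. It determines $w$.
- Messages received in $S$ vanish. By (9), so do messages sent from $S$. The other messages are free. There are $\#\{k:a_k\notin S\}-c(S)$ of them.
- Equation (9) determines $\omega_k$ when $a_k\notin S$.
- The last equation of (10) holds automatically if $i\in S$, and determines $v_i$ otherwise. The remaining $v_j$ with $j\notin S$ are free.

Consequently,

$$\pi_S(\lambda)-b_S=\begin{cases}\nu_S(\lambda)-c(S),&i\in S,\\ \nu_S(\lambda)-c(S)-n,&i\notin S.\end{cases}\tag{12}$$

The second expression is never positive. The first is generically zero exactly when $S$ is saturated, and it is then positive exactly at the zeros of $S$. ∎

Apply Theorem 1 to all the systems $\Sigma_i$, including $\Sigma_0$. Let $\mathcal K_j$ be the causal operator obtained by repeating the resulting block law of channel $j$ with period $T$. In the actual network, node $j$ computes

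$$\big(v_j^\circ,(\omega_k)_{a_k=j}\big)=\mathcal K_jo_j\tag{13}$$

and transmits (9). A node $i$ satisfying (C$_i$) also runs

$$
\begin{aligned}
\hat\xi(t+1)&=\mathcal A\hat\xi(t)+\sum_j\mathcal B_j(\mathcal K_j\mathcal C_j\hat\xi)(t)+\mathcal B^v\big(Q_io_i(t+\ell_i+1)-v_i^\circ(t)\big),\\
\hat x_i(t+\ell_i)&=Z_x\hat\xi(t).
\end{aligned}\tag{14}
$$

The matrices are those of $\Sigma_i$. The matrix $\mathcal B^v$ consists of the columns belonging to $v_i$, and $Z_x$ is the $x$-block of $Z$. The sum is an internal simulation, so $\hat\xi(t)$ is computable from the information of node $i$ at time $t+\ell_i$.

**Theorem 2.** Under Assumption 1, the finite-dimensional linear periodic scheme (9), (13), (14) has the following properties for every initialization of its memory.

1. Every node satisfying (C$_i$) and (Z$_i$) converges with lag $\ell_i\le n+K$. If it satisfies (R$_i$), the lag is zero.
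2. For such a node and $p=0$, we have $e_i(t)=O(\gamma^t)$ for every $\gamma>\gamma_i$. If $\gamma_i=0$, the error vanishes after finitely many steps.
3. After a finite transient, each message is a linear function, with periodic coefficients, of a bounded number of recent values of $w_1,\dots,w_N$.

*Proof.* Along an actual run, define $v_i(t)=Q_io_i(t+\ell_i+1)$. By (5), after the initial samples the actual signals satisfy (9) and (10), up to an additive term linear in $p(t-1)$. By (11), they form a trajectory of (7) whose state and output equations are perturbed linearly by $p(t),\dots,p(t+\ell_i)$.

The inputs of this trajectory are $\mathcal K_jo_j$, with the additional term $v_i-v_i^\circ$ entering through $\mathcal B^v$. The same term appears in (14). Hence $\xi-\hat\xi$ obeys the closed loop of $\Sigma_i$ with the laws $\mathcal K_j$, driven only by $p$.

By Theorem 1 and Lemma 4, the transition matrix of this loop over one period has spectral radius at most $\gamma_i^T$. The error $e_i(t+\ell_i)$ equals $Z_x(\xi(t)-\hat\xi(t))$ plus a linear function of finitely many values of $p$ near $t$. This proves the first two claims.

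For the third, consider the encoders with all $w_j=0$ and arbitrary initial memory. Together with $x=0$, their signals eventually form a closed-loop trajectory of $\Sigma_0$, because $o_0=0$ gives $v_0^\circ=0$. Node $0$ has no network zeros, so this loop has a nilpotent transition matrix. The free response of the encoders therefore vanishes within a bounded time. Linearity and periodicity give the claim. ∎

### B. Existence of the Design

We now show that no continuous scheme succeeds under weaker conditions. Fix such a scheme, a node $i$ and a lag $\ell$.

A *history* ending at $t_*\ge\ell$ consists of $x(0)$ and the values of $u$ and $p$ before $t_*$. It determines all states, messages and estimates through time $t_*$. An *$\eta$-extension* of it is a continuation of finite length with $\|p(t)\|\le\eta$ on the added part. The added inputs are arbitrary.

An *$S$-hidden variation* of length $T'$ is a pair of sequences $h(0),\dots,h(T')$ and $p(0),\dots,p(T'-1)$ such that

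$$h(0)=0,\qquad C_Sh(s)=0,\qquad h(s+1)-Ah(s)-p(s)\in\operatorname{Im}\bar B_S.$$

It defines an extension with disturbance $p(s)$ at time $t_*+s$ and state

$$x(t_*+s)=A^sx(t_*)+h(s).$$

The input of this extension is linear in $(h,p)$, and its components known in $S$ are zero.

**Lemma 5.** Let $S\ni i$, and let $\mathscr H$ be a normed linear space of $S$-hidden variations of length $T'$ with $\dim\mathscr H>c(S)T'$. For every history, there is $(h,p)\in\mathscr H$ of norm one such that the errors $e_i^\pm$ in the extensions by $\pm(h,p)$ satisfy

$$\|h(s)\|\le\max_\pm\|e_i^\pm(t_*+s+\ell)\|,\qquad1\le s\le T'-\ell.\tag{15}$$

*Proof.* The outputs and known inputs of $S$ do not depend on the variation. The $c(S)T'$ messages entering $S$ depend on it continuously. By the Borsuk–Ulam theorem, they agree at two opposite points of the unit sphere. Induction over times and rounds shows that each node of $S$ has the same information in the two extensions. The estimates of node $i$ therefore agree, while the states differ by $2h(s)$. ∎

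Call a history *$(\eta,\epsilon)$-safe* if $\|e_i(t)\|\le\epsilon$ at every added time of every $\eta$-extension. This property passes to its $\eta$-extensions.

**Lemma 6.** Suppose that node $i$ converges with lag $\ell$. For all $\eta_0,\epsilon>0$, every history has an $\eta_0$-extension that is $(\eta,\epsilon)$-safe for some $\eta\in(0,\eta_0]$.

*Proof.* Otherwise, for $k=1,2,\dots$ in turn, we can append an $(\eta_0/k)$-extension that contains a new error larger than $\epsilon$. The resulting infinite run has $p(t)\to0$, and its error does not tend to zero. ∎

**Theorem 3 (Existence of the design).** Let Assumption 1 hold, and fix any schedule.

1. There is a continuous scheme under which node $i$ converges with lag zero if and only if (R$_i$) and (Z$_i$) hold.
2. There is a continuous scheme under which node $i$ converges with some finite lag if and only if (C$_i$) and (Z$_i$) hold.

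One linear periodic scheme achieves this at all such nodes simultaneously.

Moreover, suppose that (R$_i$) fails. Then for every continuous scheme and every $\rho>0$ there is an input with $\|u(t)\|\le\rho$ for which, with $p=0$,

$$\|x(t)-\hat x_i(t)\|\ge\sigma_{\min}(B)\rho\qquad\text{for all }t\ge1.\tag{16}$$

*Proof.* *(Sufficiency)* This is Theorem 2.

*(Necessity of* (R$_i$)*)* Take a space-time cut crossed by fewer than $\delta(S_0)$ transmissions. Fix the run through time $t$. Let $u(t)$ range over the sphere of radius $\rho$ in

$$\{u:Bu\in\operatorname{Im}\bar B_{S_0}\cap\operatorname{Ker}C_{S_0}\},$$

a space of dimension $\delta(S_0)$. The new outputs and known inputs of $S_0$ do not depend on this choice. By the Borsuk–Ulam theorem, two opposite inputs give the same crossing messages at time $t+1$.

We claim that each node of $S_\tau$ has the same information in both runs after round $\tau$. This holds for $\tau=0$. A message received in $S_\tau$ in round $\tau$ either crosses the cut or is sent from $S_{\tau-1}$, so the claim follows by induction.

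Thus $\hat x_i(t+1)$ is the same for two states that differ by $2Bu(t)$. One of the two signs gives (16) at time $t+1$. Repeating the choice at every step proves (16).

For the remaining two conditions, suppose that node $i$ converges with lag $\ell$. Fix $S\ni i$ and write $r=r(S)$. Choose an $n\times r$ real polynomial matrix $V(q)$ of full column rank with $M_S(q)V(q)=0$. Let $D$ be its degree, with $D=0$ if $r=0$.

For $T>D$, let $\mathscr H_T$ be the space of coefficient sequences of $qV(q)f(q)$, where $f$ is a real polynomial vector of degree less than $T-D$. Then

$$\dim\mathscr H_T=r(T-D).\tag{17}$$

Each element is supported in $[1,T]$ and, with $p=0$, is an $S$-hidden variation of any length. Its values span an $(A,\bar B_S)$-invariant subspace of $\operatorname{Ker}C_S$, so they lie in $\mathscr V_S^*$.

*(Necessity of* (C$_i$)*)* If $r>c(S)$, choose $T$ with $r(T-D)>c(S)(T+\ell)$. Lemma 6 gives an $(\eta,1)$-safe history. Apply Lemma 5 to this history and to $\mathscr H_T$, with length $T+\ell$ and norm $\frac12\max_s\|h(s)\|$. It yields an error of size at least $2$, a contradiction.

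*(Necessity of* (Z$_i$)*)* Suppose that $c(S)=r$ and that $S$ has a zero $\lambda$ with $|\lambda|\ge1$. A scheme with a lag might report one excitation of this zero by postponing other data. We therefore excite it many times, with increasing amplitudes.

*Step 1: the exciting directions.* Take $\psi$ from Lemma 1 and put $\theta=\lambda/|\lambda|$. If $\lambda$ is not real, $\psi$ maps the real space $\mathscr V_S^*$ onto $\mathbb C$, because its image is nonzero and invariant under multiplication by $\lambda$. In either case, after scaling $\psi$, there are real vectors $b(s)\in\mathscr V_S^*$ with

$$\|b(s)\|\le1,\qquad\psi b(s)=\theta^{s+1}.$$

*Step 2: the amplitudes.* Put $J=r(D+\ell)+1$ and $\epsilon_J=1$. Lemma 6 gives an $(\eta_J,\epsilon_J)$-safe history. For $j=J-1,\dots,1$, set

$$\epsilon_j=\frac{\eta_{j+1}}{2|\lambda|^{\ell+1}\|\psi\|},\tag{18}$$

and pass to an $\eta_{j+1}$-extension that is $(\eta_j,\epsilon_j)$-safe, with $\eta_j\le\eta_{j+1}$. The final history is $(\eta_j,\epsilon_j)$-safe for every $j$. We measure time from its end.

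*Step 3: the variations.* Choose integers $T_j>\max\{D,\,2\|\psi\|\epsilon_j/\eta_j\}$, and define

$$t_0=0,\qquad t_j=t_{j-1}+T_j+\ell,\qquad T=t_J-\ell.$$

For $\alpha\in\mathbb R^J$, let

$$p_\alpha(s)=\begin{cases}\alpha_jb(s),&t_{j-1}\le s<t_j-\ell,\\0,&t_j-\ell\le s<t_j.\end{cases}$$

Let $h_\alpha(0)=0$ and $h_\alpha(s+1)=A_Fh_\alpha(s)+p_\alpha(s)$. The pairs $(h'+h_\alpha,\,p_\alpha)$ with $h'\in\mathscr H_T$ are $S$-hidden variations of length $t_J$. They form a space of dimension

$$r(T-D)+J=r(T+\ell)+1>c(S)t_J.$$

Choose $H$ with $\|h_\alpha(s)\|\le H$ whenever $s\le t_J$ and all $|\alpha_j|\le\eta_j$. Give this space the norm

$$\max\left\{\frac{\max_s\|h'(s)\|}{H+2},\ \max_j\frac{|\alpha_j|}{\eta_j}\right\}.$$

*Step 4: the contradiction.* Let $h=h'+h_\alpha$ be the variation of norm one given by Lemma 5. Before time $t_j$, both extensions have disturbances bounded by $\eta_j$. Safety and (15) give

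$$\|h(s)\|\le\epsilon_j\qquad(0\le s\le t_j-\ell).\tag{19}$$

For $j=J$, this implies $\max_s\|h'(s)\|\le H+1$. Since the norm is one, $|\alpha_j|=\eta_j$ for some $j$. By symmetry we may take $\alpha_j=\eta_j$.

Put $z(s)=\theta^{-s}\psi h(s)$. The vector $h(s+1)-A_Fh(s)-p_\alpha(s)$ lies in $\mathscr V_S^*\cap\operatorname{Im}\bar B_S$. Hence $z$ is real and, for each $l$,

$$z(s+1)=\begin{cases}|\lambda|z(s)+\alpha_l,&t_{l-1}\le s<t_l-\ell,\\|\lambda|z(s),&t_l-\ell\le s<t_l.\end{cases}$$

If $j>1$, then (18) and (19) give

$$|z(t_{j-1})|\le|\lambda|^\ell\|\psi\|\epsilon_{j-1}=\frac{\eta_j}{2|\lambda|}.$$

The final bound also holds for $j=1$, since $z(0)=0$. Thus $z(t_{j-1}+1)\ge\eta_j/2$, and each further step up to time $t_j-\ell$ adds at least $\eta_j$. Therefore

$$z(t_j-\ell)\ge T_j\eta_j/2>\|\psi\|\epsilon_j,$$

which contradicts (19). ∎

**Corollary 1 (Optimal rate).** Let Assumption 1 and (C$_i$) hold, and let $0<\gamma\le1$. Consider the requirement that $\gamma^{-t}e_i(t)\to0$ for all initial states, all inputs, and all disturbances with $\gamma^{-t}p(t)\to0$. Some continuous scheme with finite lag meets it if and only if $\gamma>\gamma_i$. The scheme of Theorem 2 meets it for every such $\gamma$.

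*Proof.* The substitution $x(t)\mapsto\gamma^{-t}x(t)$, with inputs and disturbances rescaled accordingly, preserves the class of continuous schemes. It replaces $A$ by $A/\gamma$, leaves $r(S)$ unchanged, and divides all zeros by $\gamma$. Theorem 3 gives necessity. Sufficiency follows from the error system in the proof of Theorem 2. ∎

We next specialize to the two-time-scale communication pattern of [1], [10].

**Corollary 2.** Let Assumption 1 hold. Suppose that every node of a strongly connected digraph broadcasts $n$ scalars to its out-neighbors in each of $d\ge1$ rounds. Let $\mathbf N_i^d$ be the set of nodes with a path of length at most $d$ to $i$. All nodes can converge with lag zero if and only if

$$\delta(\mathbf N_i^d)=0\quad\text{for every }i$$

and every zero of $\mathbf N$ lies in the open unit disc.

*Proof.* A space-time cut that is crossed at all is crossed at least $n$ times. An uncrossed cut has $S_0\supseteq\mathbf N_i^d$, and the cut $S_\tau=\mathbf N_i^{d-\tau}$ is uncrossed. Thus (R$_i$) is equivalent to $\delta(\mathbf N_i^d)=0$.

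In that case $r(\mathbf N)=c(\mathbf N)=0$, so $\mathbf N$ is saturated. A nonempty proper subset has $c(S)\ge n$. It can be saturated only if $r(S)=n$, and then it has no zeros. ∎

**Remark 2.** Condition (4) implies the conditions of Corollary 2 when $d$ is the diameter. Indeed, $\mathscr W_{g,j}^*\cap\operatorname{Ker}C_j$ contains $\operatorname{Im}\bar B_j\cap\operatorname{Ker}C_j$. By stability of the quotient dynamics, it also contains $\mathscr N_{\{j\}}(\lambda)$ for $|\lambda|\ge1$.

The converse fails. Take $A=\frac12\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $B=I_2$, no outputs, and two linked nodes that each know a different input. Then $\mathscr W_{g,j}^*=\mathbb R^2$ for both nodes, although exchanging the inputs gives an observer.

### C. Time-Invariant Designs

The next result explains why the design is periodic.

**Theorem 4.** Let $(f_{j1},f_{j2})$, $j=1,\dots,k$, be pairs of coprime real polynomials. There is a plant satisfying Assumption 1, with a hub that broadcasts one scalar per sample to $k$ leaves, such that the following hold.

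1. Every node satisfies (R$_i$) and $\gamma_i=0$.
2. All nodes can converge with lag zero under a scheme of stable, causal, finite-dimensional LTI filters if and only if there are real rational functions $h_1,h_2$, without poles in $|q|\le1$, such that

$$f_{j1}(q)h_1(q)+f_{j2}(q)h_2(q)\ne0\qquad(|q|\le1,\ j=1,\dots,k).\tag{20}$$

*Proof.* Let $D$ bound the degrees. The plant is the shift register with blocks $x^0,\dots,x^D\in\mathbb R^2$ and nominal dynamics $x^0(t+1)=u(t)$, $x^l(t+1)=x^{l-1}(t)$. No node knows any input. Write $z=x^0$. The hub measures $x$, and leaf $j$ measures $f_{j1}(q)z_1+f_{j2}(q)z_2$, where $q^lz$ stands for $x^l$.

Sets containing the hub have $\delta=0$ and $\nu\equiv0$. A nonempty set of leaves has $c(S)=1$. By coprimeness, it has $\delta(S)\le1$ and $\nu_S(\lambda)\le1$ for $\lambda\ne0$. This proves the first claim.

With zero initial conditions and $p=0$, a stable LTI message has the form $-h_2z_1+h_1z_2$ with $h_1,h_2$ stable. Convergence for all inputs forces the transfer matrix from input to error to vanish. Hence

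$$\begin{bmatrix}f_{j1}&f_{j2}\\-h_2&h_1\end{bmatrix}$$

must have a stable causal inverse, which is (20). Conversely, under (20) each leaf applies this inverse and stores its last $D+1$ outputs. Stability ensures that the effects of initial conditions and vanishing disturbances tend to zero. ∎

**Remark 3.** Condition (20) is the simultaneous stabilization problem for $k$ scalar plants. For three plants, Blondel and Gevers [23] showed that it cannot be decided by a finite combination of arithmetic operations, sign tests and logical operations on the coefficients. A criterion of the kind given in Theorem 3 is therefore unavailable for LTI observers on general schedules.

## V. Examples

### A. A Four-Node Ring

Consider the discrete-time numerical example of [1, Section V-A], with six states, three inputs $u_a,u_b,u_c$, and four nodes on a ring. The nodes measure $x_1$, $x_2$, $x_3$ and $x_4+x_6$, respectively. They know the inputs $\{u_b\}$, $\{u_a,u_c\}$, $\{u_c\}$ and $\{u_b,u_c\}$. Allow one round, in which each node broadcasts one scalar to its two neighbors.

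The matrices in [1] give $C_1B_a=0.0037$, $C_3B_b=0.0024$ and $C_4B_a=0.0069$. Hence $\delta(S)\le1$ for every nonempty $S$, and $\delta(\{4\})=0$. Also $\delta(\{1,2\})=0$, since these two nodes know all inputs. Every triple therefore has $\delta=0$. An uncrossed space-time cut has $|S_0|\ge3$, so (R$_i$) holds for every $i$.

Singletons and pairs have $c=2$, and triples have $c=1$. Only $\mathbf N$ is saturated, and its zeros are the unobservable eigenvalues of $(C_{\mathbf N},A)$. An unobservable eigenvector has $x_1=x_2=x_3=x_4+x_6=0$. The third row of $A$ then gives $x_4=0$, and the sixth gives $x_5=0$. There are thus no network zeros.

By Theorem 2, for $p=0$ every node recovers the current state exactly after finitely many samples. The design in [1] broadcasts six scalars in each of twelve rounds and guarantees a small residual error.

### B. A Network That Needs Time Variation

In Theorem 4, take two leaves with

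$$y_1(t)=z_1(t)+z_2(t-1),\qquad y_2(t)=z_1(t-1)+z_2(t).$$

The functions in (20) are $h_1+qh_2$ and $qh_1+h_2$. They are equal at $q=1$ and opposite at $q=-1$, so one of them vanishes on $[-1,1]$. No stable LTI observer with lag zero exists.

A scheme of period four is explicit. The hub sends

$$\mu(t)=\begin{cases}y_1(t)+z_2(t),&t\equiv0,1\pmod4,\\y_2(t)+z_1(t),&t\equiv2,3\pmod4.\end{cases}$$

Leaf 1 always computes $z_1(t)=y_1(t)-z_2(t-1)$. In the first two slots it reads $z_2(t)=\mu(t)-y_1(t)$. In the other two it uses $z_2(t)=\mu(t)-z_1(t)-z_1(t-1)$. Its estimate of $z(t)$ at $t\equiv1$ does not depend on earlier errors, so those errors are removed in every period. Leaf 2 is symmetric.

## VI. Concluding Remarks

For discrete-time plants with an input matrix of full column rank, we have characterized the fixed schedules that admit a continuous DUIO tolerant of vanishing disturbances, with zero lag or with some finite lag. The rank condition of the centralized theory becomes a family of cut inequalities. The zero condition applies exactly to the saturated cuts, whose zeros also determine the best decay rate. Linear periodic schemes are sufficient, whereas LTI schemes in general are not.

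The construction is carried out offline from the full model and requires a common clock. We have not optimized its period or its noise gain. The least positive lag, state-only estimation with dependent input columns, and a continuous-time counterpart are not settled here.
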